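# Complementary learning systems are storage-optimal for noisy-cue recall of Gaussian inputs at high load

Claude

*Autonomous unpublished manuscript*

## 1 The teacher-learner framework

An agent meets $P$ labeled examples, retains a limited number of bits about them, and is then tested in two ways. It may be shown a degraded view of an old input and asked for the original label, or it may be shown a new input. A forager, say, should know which kinds of mushroom are usually safe. The forager should also recall that one specimen was not, even on seeing it again in poor light.

Building on complementary learning systems theory [13] and hippocampal indexing theory [17], Sun et al. [16] assign these demands to different systems. A linear *student* learns what is predictable, while a *notebook* binds examples to random indices and keeps what the student should not absorb. Their theory assumes this architecture, which leaves open whether the division of labor is itself efficient. A deep network, for instance, might superpose faint traces of all the examples and obtain better recall from the same storage.

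We prove that, to leading order, no learner can do so in the following setting. Inputs are Gaussian in dimension $N$, cues have a fixed correlation $\rho$ with the inputs, labels come from a fixed finite set, and $(\log N)^3\le\log P=o(N)$. For every teacher, the best trade-off among storage, memorization and generalization is attained by a student that depends only on the teacher, together with an index for the examples that this student recalls worst. Each indexed example costs $(\rho^{-2}-1)\log P$ nats.

**Teacher.** Write $\gamma_t=\mathcal N(0,tI_N)$ and $\gamma=\gamma_1$. The teacher draws $x\sim\gamma$ and then draws a label $y$ in a finite set $\mathcal Y$ from an arbitrary conditional distribution. The data $D=(x^\mu,y^\mu)_{\mu\le P}$ are independent draws.

**Learner.** A learner is any randomized map from $D$ to a state $W$. The state determines a measurable response function $f_W$ on $\mathbb R^N$. We place no restriction on architecture, smoothness or running time. The learner may know the teacher for free, which isolates the cost of memorization.

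Storage is measured by the mutual information $I(W;D)$, in nats. This is at most the logarithm of the number of states, so our lower bound applies to every learner with a given number of bits.

**Errors.** A response $a$ to label $y$ incurs a loss $\ell(y,a)\in[0,1]$, with $\ell(y,y)=0$. The cue for an input $x$ is $\rho x+\sqrt{1-\rho^2}\,z$, where $z\sim\gamma$ is fresh noise and $0<\rho<1$. Define

$$T_\rho u(x)=\mathbb E_z\,u\big(\rho x+\sqrt{1-\rho^2}\,z\big),\qquad c_f(x,y)=T_\rho[\ell(y,f(\cdot))](x).\tag{1}$$

In words, $c_f(x,y)$ is the expected loss of $f$ when the example $(x,y)$ is cued. Let $\mathcal E_g(f)=\mathbb E\,\ell(y,f(x))$ be the loss on a new example. The memory and generalization errors of a learner are

$$E_m=\mathbb E\,\frac1P\sum_{\mu=1}^Pc_{f_W}(x^\mu,y^\mu),\qquad E_g=\mathbb E\,\mathcal E_g(f_W).\tag{2}$$

## 2 Learning setting

We fix $\rho$ and $\mathcal Y$, and let $N,P\to\infty$ with

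$$(\log N)^3\le\log P=o(N).\tag{3}$$

Storage is reported in the unit

$$q=\frac{I(W;D)}{(\rho^{-2}-1)\,P\log P}.\tag{4}$$

The memory error in [16] is evaluated on exact inputs, with $P$ proportional to $N$. Our result needs both noisy cues and a higher load. With exact cues, hashing stores an example in a constant number of bits [9]. With noisy cues and $P$ proportional to $N$, binary Hebbian synapses give above-chance recall with a constant number of bits per example [15]. We show that neither economy survives when noise and high load occur together.

## 3 Storage policies & performance

We compare two policies.

**Student-Notebook.** A response function $f$, the student, is chosen without reference to the examples. Selected examples are entered in an index, which overrides the student when it recognizes a cue.

**Unrestricted.** Any learner from Section 1 is allowed.

Suppose that storage has a price $\lambda\ge0$. Under the first policy, an example costs either its cue loss or the price of an index entry. Taking the cheaper option gives

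$$\Psi_\lambda(f)=\mathbb E_{x,y}\min\{c_f(x,y),\lambda\},\tag{5}$$

where $(x,y)$ is a new draw from the teacher.

**Theorem 1.** *Assume (3), and fix $\rho$, $\mathcal Y$ and $\lambda\ge0$. The following hold with $o(1)$ terms that are uniform over teachers, losses, learners and students.*

*(a) Every learner satisfies $E_m+\lambda q\ge\mathbb E\,\Psi_\lambda(f_W)-o(1)$.*

*(b) For every student $f$, a student-notebook policy achieves $E_m+\lambda q\le\Psi_\lambda(f)+o(1)$ and $E_g\le\mathcal E_g(f)+o(1)$.*

*Consequently, for every fixed $\beta\ge0$,*

$$\inf_{\text{learners}}\big(E_m+\beta E_g+\lambda q\big)=\inf_f\big(\Psi_\lambda(f)+\beta\,\mathcal E_g(f)\big)+o(1).\tag{6}$$

Learners can be mixed at random, so the achievable trade-offs form a convex set, and Eq. (6) determines its asymptotic frontier. For example, with fair random labels the smallest memory error at storage $q$ tends to $\max\{\frac12-q,0\}$. Thus $o(P\log P)$ bits give no recall above chance, although the labels themselves contain only $P$ bits.

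Section 4 proves part (b). Section 5 proves part (a), which is the main contribution. Section 6 evaluates the frontier for random labels and for the linear teacher of [16].

## 4 Student-Notebook Policy

Fix $\varepsilon>0$. Independently of the data, draw $M=\lceil P^{(1+3\varepsilon)/\rho^2}\rceil$ independent uniform unit vectors $a_1,\dots,a_M$. Set

$$t_1=\rho^{-1}\sqrt{2(1+2\varepsilon)\log P},\qquad t_0=\sqrt{2(1+\varepsilon)\log P}.$$

Select each example independently with probability $\chi(x^\mu,y^\mu)$, for a rule $\chi$ chosen below. The index of a selected example is the first $a_j$ with $\langle a_j,x^\mu\rangle\ge t_1$. The example is dropped if there is none.

We have $|x^\mu|^2/N\to1$ in probability and $t_1^2=o(N)$. By the standard spherical cap estimate, a given $a_j$ therefore qualifies with probability $P^{-(1+2\varepsilon+o(1))/\rho^2}$. Hence an index exists with probability $1-o(1)$.

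The notebook stores the unordered list of index-label pairs. An entry fires on an input $x$ if $\langle a_j,x\rangle>t_0$. When exactly one entry fires, the response is its label. Otherwise the response is $f(x)$.

The cue of an indexed example fires its own entry with probability $1-o(1)$, because $\rho t_1-t_0\to\infty$. The index of any other example is independent of this cue, so it fires with probability at most $e^{-t_0^2/2}=P^{-1-\varepsilon}$. The same bound holds for every entry on a new input. A union bound gives

$$E_m\le\mathbb E[(1-\chi)c_f]+o(1),\qquad E_g\le\mathcal E_g(f)+o(1).\tag{7}$$

There are at most $(e(M|\mathcal Y|+n)/n)^n$ unordered lists of length $n\le P$. The logarithm of this number is at most $n\log(M/P)+O(P)$. The vectors $a_j$ are independent of $D$, so $I(W;D)$ is at most the entropy of the list. Thus

$$q\le(1+O(\varepsilon))\,\mathbb E\chi+o(1).\tag{8}$$

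Taking $\chi=\mathbb 1\{c_f>\lambda\}$ and letting $\varepsilon\to0$ slowly proves Theorem 1(b).

## 5 Unrestricted Policy

A learner never has to identify the cued example, so Fano's inequality supplies no factor of $\log P$. We show instead that, on weakly stored examples, the behavior of any learner can be described with $o(P)$ bits. Such a short description cannot fit the sample better than it fits the population.

### 5.1 Reduction to a description problem

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. Let $R\to\infty$ with $R\le N$ and $\log N=O(R^{1/3})$. For large $R$, there is a finite set $\mathcal U$ of functions $\mathbb R^N\to[0,1]$ with*

$$\log|\mathcal U|\le\exp\Big(\Big(\frac{\rho^2}{1-\rho^2}+\varepsilon\Big)R\Big)\tag{9}$$

*that has the following property. For every measurable $u:\mathbb R^N\to[0,1]$ and every measure $\nu\le e^R\gamma$ of mass at most one, some $g\in\mathcal U$ satisfies*

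$$\int|T_\rho u-g|\,d(\nu+\gamma)\le\varepsilon.$$

The difficulty is that $\mathcal U$ must not depend on $\nu$. We first deduce Theorem 1(a).

Fix $\theta\in(0,1)$ and put $R=(1-\theta)(\rho^{-2}-1)\log P$. By (3), Theorem 2 applies. For small enough $\varepsilon$ it gives $\log|\mathcal U|\le P^{1-\theta/2}$.

We may assume that $I(W;D)$ is finite. Let $J$ be uniform on $\{1,\dots,P\}$, and let $\varphi_W$ be the density of $x^J$ given $W$, relative to $\gamma$. Independence of the examples gives

$$\mathbb E\log\varphi_W(x^J)=I(W;x^J)\le I(W;D)/P.$$

The negative part of this logarithm has expectation at most $1$. Call the example *strongly stored* if $\varphi_W(x^J)>e^R$, and let $p_s$ be the probability of this event. Markov's inequality gives $(1-\theta)p_s\le q+o(1)$, so

$$p_s\le q+\theta+o(1).\tag{10}$$

For each state $W$ and label $y$, apply Theorem 2 with $u=\ell(y,f_W(\cdot))$ and $\nu=\varphi_W\mathbb 1\{\varphi_W\le e^R\}\gamma$. Let $g_{W,y}$ be the first suitable member of $\mathcal U$.

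On strongly stored examples, use $\lambda\ge\min\{g_{W,y},\lambda\}$. On the others, use the approximation under $\nu$. This yields

$$E_m+\lambda p_s\ge\mathbb E\,\frac1P\sum_\mu\min\{g_{W,y^\mu}(x^\mu),\lambda\}-|\mathcal Y|\varepsilon.\tag{11}$$

There are at most $|\mathcal U|^{|\mathcal Y|}$ tuples $(g_y)_{y\in\mathcal Y}$. By Hoeffding's maximal inequality, replacing the sample average in (11) by the population average costs at most

$$\sqrt{|\mathcal Y|\log|\mathcal U|/(2P)}=o(1)$$

in expectation. By the approximation under $\gamma$, the population average is at least $\Psi_\lambda(f_W)-|\mathcal Y|\varepsilon$. Combining these bounds with (10), and letting $\varepsilon$ and then $\theta$ tend to zero, proves Theorem 1(a).

The rest of this section proves Theorem 2. Its assumptions on $N$ and $R$ remain in force. All asymptotic bounds are uniform over the functions and measures involved.

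### 5.2 Gaussian estimates

Norms $\|\cdot\|_p$ refer to $\gamma$. For a measure $\mu$, we write $T_r\mu$ for the law of $rx+\sqrt{1-r^2}\,z$ when $x\sim\mu$. Its density relative to $\gamma$ is $T_r(d\mu/d\gamma)$.

Call a probability measure *$L$-regular for $\gamma_t$* if the logarithm of its density relative to $\gamma_t$ is $L$-Lipschitz. We omit "for $\gamma_t$" when $t=1$. Regularity is preserved by mixtures and by $T_r$. Convolution with $\gamma_\eta$ turns $L$-regularity for $\gamma_t$ into $L$-regularity for $\gamma_{t+\eta}$. In each case, the new density is an average of old densities composed with affine contractions.

We use two published facts.

- **Hypercontractivity** [14]: $\|T_rw\|_{1+s}\le\|w\|_{1+r^2s}$ for $s\ge0$.
- **Herbst's inequality** [12, Section 5.1]: if $V$ is $L$-Lipschitz, then $\frac{d}{dt}\big(t^{-1}\log\mathbb E_\gamma e^{tV}\big)\le L^2/2$ for $t>0$.

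**Lemma 1.** *Let $V$ be $L$-Lipschitz and $h=L^2/2$.*

*(a) We have $\mathbb EV\le\log\mathbb Ee^V\le\mathbb EV+h$. The density $w=e^V/\mathbb Ee^V$ satisfies $\|w\|_{1+s}\le e^{sh}$ for $s\ge0$.*

*(b) If any probability density $w$ satisfies $\|w\|_{1+s}\le e^{sh+1}$ with $0<s\le1$, then under $w\gamma$,*

$$\Pr(\log w>h+t)\le\exp(s^2h+2-st).$$

*(c) Suppose $e^{V-b}\le\varphi\le e^V$, with $b>0$. For $\sigma,a>0$, the function $F(x)=\log\mathbb E\,\varphi(\sigma x+\sqrt a\,z)$ is Lipschitz with constant $\sigma(L+\sqrt{2b/a})$.*

*Proof.* Part (a) follows from Jensen's inequality and by integrating Herbst's inequality. Part (b) is Markov's inequality applied to $w^s$.

For (c), we have $\nabla F(x)=(\sigma/\sqrt a)\,\mathbb E_Qz$, where $Q(dz)\propto\varphi(\sigma x+\sqrt a\,z)\gamma(dz)$. Also $Q\le e^bQ_0$, where $Q_0$ is defined with $e^V$ in place of $\varphi$. For a unit vector $v$, Jensen's inequality and the Gaussian shift $z\mapsto z+tv$ give

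$$t\,\mathbb E_Q\langle v,z\rangle\le b+\log\mathbb E_{Q_0}e^{t\langle v,z\rangle}\le b+t^2/2+t\sqrt a\,L.$$

Take $t=\sqrt{2b}$. ∎

### 5.3 Describing a response when the input distribution is known

**Lemma 2.** *Let $\mu$ be $L$-regular, with $h=L^2/2=O(R)$. Let $r^2=1-\vartheta$, where $1/R\le\vartheta\le1/2$. Suppose that $0<\tau<1/2$ and*

$$\vartheta^{-1}\log(1/\tau)\log N=o(R).\tag{12}$$

*Then $\{T_ru:|u|\le1\}$ has a $\tau$-net in $L^2(\mu)$ whose log-cardinality is at most $e^{h+o(R)}$.*

*Proof.* Write $\mu=e^V\gamma$. Regard $T=T_r$ as an operator from $L^2(T_r\mu)$ to $L^2(\mu)$. The positive contraction $K=TT^*$ is the transition operator of a Markov chain with stationary law $\mu$. One step adds noise to obtain $\tilde x$, and then draws a point from $\mathcal N(r\tilde x,\vartheta I)$ tilted by $e^V$.

We first bound the density after $p=1+\lceil3\vartheta^{-1}\log N\rceil$ steps. Fix $s\in(0,1/2)$ and put $s_j=sr^{2(p-j)}$. Start the chain at a point with $|x|\le N$. Let $\tilde w_j$ and $w_j$ be the densities, relative to $\gamma$, after the first and second halves of step $j$.

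A direct calculation gives $\sup\tilde w_1=\vartheta^{-N/2}e^{|x|^2/2}\le e^{N^2}$. Since $s_1\le N^{-3}$, we have $\|\tilde w_1\|_{1+s_1}\le e$. Moreover,

$$\|w_j\|_{1+s_j}\le e^{s_j\vartheta h}\|\tilde w_j\|_{1+s_j},\qquad\|\tilde w_{j+1}\|_{1+s_{j+1}}\le\|w_j\|_{1+s_j}.$$

The second inequality is hypercontractivity. For the first, consider the joint density of $\tilde x$ and the next point, relative to a standard Gaussian pair with correlation $r$. It equals $\tilde w_j(\tilde x)$ times the normalized tilt. Lemma 1(a) bounds the conditional norm of the tilt by $e^{s_j\vartheta h}$, and $w_j$ is a conditional expectation of the joint density.

Since $\vartheta\sum_js_j\le s$, we obtain

$$\|w_p\|_{1+s}\le e^{sh+1}.\tag{13}$$

Now start the chain from $\mu$. Three events are unlikely:

- The starting point has $|x|>N$ with probability at most $e^h\gamma(|x|>N)^{1/2}\le e^{-R}$.
- From any other start, the endpoint has $\log w_p>h+sh+2sR$ with probability at most $e^{2-2s^2R}$, by Lemma 1(b).
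- The endpoint has $V<-sR$ with probability at most $e^{-sR}$.

The kernel of $K^p$ relative to $\mu$ is $k=w_pe^{-V}$. For large $R$, it therefore exceeds $B=e^{h+sh+3sR}$ with probability at most $e^{-s^2R}$ under the joint law of start and endpoint.

The operator with kernel $k\mathbb 1\{k\le B\}$ has squared Hilbert-Schmidt norm at most $B$. It is thus within $e^{-s^2R/2}$, in operator norm, of an operator of rank $d\le Be^{s^2R}$. The remaining kernel maps every function bounded by one to a function of $L^2(\mu)$ norm at most $e^{-s^2R/2}$. Hence all the functions $K^pTu$ lie within $2e^{-s^2R/2}$ of one subspace of dimension at most $d$.

Let $\Pi$ be the spectral projection of $K$ onto $[\tau^2/16,1]$, and write

$$Tu=(1-\Pi)Tu+(K^{-p}\Pi)\,K^pTu.$$

The first term has norm at most $\tau/4$. By (12), $\|K^{-p}\Pi\|\le(16/\tau^2)^p=e^{o(R)}$. For large $R$, every $Tu$ is therefore within $\tau/2$ of one subspace of dimension at most $d$.

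The unit ball of that subspace has a $\tau/2$-net with at most $(5/\tau)^d$ points. Its log-cardinality is at most $e^{h+O(sR)}$, and $s$ is arbitrary. ∎

### 5.4 Describing a distribution with a smoothed potential

A learner can hide information in the distribution $\nu$ itself, so Lemma 2 is not enough. We now describe an unknown distribution by building it from small Gaussian increments. We smooth the *logarithm* of its density, because this smoothness can be used again at every increment.

Set $\delta=R^{-0.4}$. For $h=L^2/2=O(R)$, define the translation-invariant class

$$\mathcal G_L=\{F*\gamma_\delta:\ F\text{ is }L\text{-Lipschitz},\ |F|\le R^2\}.$$

For $G\in\mathcal G_L$, let $\nu^G$ be the probability measure proportional to $e^G\gamma$.

**Lemma 3.** *The family $\{\nu^G:G\in\mathcal G_L\}$ contains a $1/4$-net in total variation whose log-cardinality is at most $e^{h+o(R)}$.*

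*Proof.* Put $n=\lceil R^{0.8}\rceil$ and $\eta=1/n$. Let $\nu_j^G\propto e^G\gamma_{j\eta}$, so that $\nu_0^G$ is the point mass at zero. We construct lists $\mathcal L_j$ of probability measures such that every $\nu_j^G$ is within $7j/R$ of a member of $\mathcal L_j$. The list $\mathcal L_0$ has one member.

For the inductive step, draw $(v,\xi)$ from the law proportional to

$$e^{G(v+\xi)}\gamma_{(j-1)\eta}(dv)\,\gamma_\eta(d\xi).$$

Let $\omega^G$ be the law of $v$, and let $\kappa^G(v,\cdot)$ be the conditional law of $v+\xi$. Then $\nu_j^G=\omega^G\kappa^G$. The conditional law of $v$ given $\xi$ is $\nu_{j-1}^{G(\cdot+\xi)}$, which the previous list already approximates.

**Approximating the law of $v$.** Let $w(\xi|v)$ and $w(\xi)$ be the conditional and marginal densities of $\xi$ relative to $\gamma_\eta$. Their ratio $A(v,\xi)$ is the density of $v$ given $\xi$, relative to $\omega^G$.

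Apply Lemma 1(a,b) with $\eta h$ in place of $h$, with $s=R^{-0.1}$ and with $t=2R^{0.1}\log R$. This gives $\Pr(\log w(\xi|v)>\eta h+t)=O(R^{-2})$. Also $\Pr(w(\xi)<R^{-2})\le R^{-2}$. Hence $\Pr(A>B)\le1/R$ for $B=R^2e^{\eta h+t}$.

Draw $m=\lceil BR^2\rceil$ independent copies $\xi_i$ of $\xi$. At each $v$, the average of the truncated densities $A\mathbb 1\{A\le B\}$ has variance at most $B/m\le R^{-2}$. Truncation contributes at most $2/R$ to the expected $L^1(\omega^G)$ error. For some choice of the $\xi_i$, the average of the $m$ conditional laws is therefore within $2/R$ of $\omega^G$ in total variation.

Consequently, some average $\hat\omega$ of $m$ members of $\mathcal L_{j-1}$ satisfies

$$\mathrm{TV}(\omega^G,\hat\omega)\le\frac{7(j-1)+2}{R},\qquad\log m=\eta h+O(R^{0.1}\log R).\tag{14}$$

Assign one such $\hat\omega$ to each $G$. This divides $\mathcal G_L$ into at most $|\mathcal L_{j-1}|^m$ groups.

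**Choosing a reference for each group.** Within a group, consider the measures $\alpha^G=\min\{\omega^G,\hat\omega\}$. Choose $G_1$ arbitrarily. Keep adding a member $G$ whenever it increases the mass of $\max_i\alpha^{G_i}$ by more than $1/R$.

All these measures lie below $\hat\omega$, so the process stops with $k\le R+1$ members. Every $\alpha^G$ in the group is then bounded by $\sum_{i\le k}\omega^{G_i}$ plus a measure of mass at most $1/R$. Define

$$\mu=\frac1k\sum_{i\le k}\omega^{G_i}*\gamma_\eta.$$

The density of $\omega^{G_i}$ relative to $\gamma_{(j-1)\eta}$ is proportional to $e^{G_i}*\gamma_\eta$. Thus $\mu$ is $L$-regular for $\gamma_{j\eta}$.

**Approximating the last increment.** Rescale space so that $\gamma_{j\eta}$ becomes $\gamma$. The parameter $h$ of $\mu$ becomes $j\eta h$. Each $G/R^2$ takes the form $T_ru$, with $|u|\le1$ and

$$r^2=\frac{j\eta}{j\eta+\delta}\le1-\frac\delta2.$$

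By the semigroup property, we may take $r^2=1-\delta/2$.

Apply Lemma 2 with $\tau=R^{-6}e^{-\eta h}$. Condition (12) holds because $0.4+0.2+\frac13<1$. The group splits into at most $\exp(e^{j\eta h+o(R)})$ cells, within each of which

$$\|G-G'\|_{L^2(\mu)}\le2R^{-4}e^{-\eta h}.$$

Choose a representative $G'$ of each cell, and put $\hat\omega\kappa^{G'}$ in $\mathcal L_j$.

To bound the error, let $Z=\{|G-G'|>1/R\}$. Then $\mu(Z)\le4R^{-6}e^{-2\eta h}$. For either kernel $\kappa\in\{\kappa^G,\kappa^{G'}\}$, Lemma 1(a) and the Cauchy-Schwarz inequality give

$$\sum_{i\le k}(\omega^{G_i}\kappa)(Z)\le k\,e^{\eta h}\mu(Z)^{1/2}\le1/R.$$

After conditioning on $Z^c$, the two kernels have a density ratio between $e^{-2/R}$ and $e^{2/R}$. Therefore

$$\mathrm{TV}\big(\kappa^G(v,\cdot),\kappa^{G'}(v,\cdot)\big)\le\kappa^G(v,Z)+\kappa^{G'}(v,Z)+2/R.$$

The left side is at most one, so its integral against $\alpha^G$ is at most $5/R$. Together with (14), this gives $\mathrm{TV}(\nu_j^G,\hat\omega\kappa^{G'})\le7j/R$.

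**Counting.** We have shown that

$$\log|\mathcal L_j|\le m\log|\mathcal L_{j-1}|+e^{j\eta h+o(R)}.$$

Since $nR^{0.1}\log R=o(R)$, it follows that

$$\log|\mathcal L_n|\le\sum_{j=1}^nm^{n-j}e^{j\eta h+o(R)}\le e^{h+o(R)}.\tag{15}$$

The final error $7n/R$ tends to zero. Replacing each useful member of $\mathcal L_n$ by a nearby $\nu^G$ at most doubles it. ∎

Equation (15) is the source of the exact constant. Branching above level $j$ uses the fraction $1-j\eta$ of the exponent $h$, and the description at level $j$ uses the remaining fraction $j\eta$.

### 5.5 Removing the smoothing

Smoothing a potential can move its typical set. We correct for this by covering the original distribution one piece at a time.

**Lemma 4.** *Fix $\varepsilon>0$, and let $h=L^2/2$ be of order $R$. There is a list of $(L+o(\sqrt R))$-regular measures, of log-cardinality at most $e^{h+o(R)}$, with the following property. For every $L$-regular $\pi=e^V\gamma$ with $|V|\le2R$, some listed $\mu$ satisfies*

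$$\pi\le e^{O(R^{0.64})}\mu$$

*outside a set of $\pi$-measure at most $\varepsilon$.*

*Proof.* Put $a=R^{-0.36}$, $\sig2$-type noise level $\sigma^2=1-a$, and $b=2\delta h$. We first show how to cover part of an arbitrary set $S$ with $\pi(S)>\varepsilon$. Define

$$\varphi=e^V(\mathbb 1_S+e^{-b}\mathbb 1_{S^c}),\qquad F(x)=\log\mathbb E\,\varphi\big(\sigma x+\sqrt{a-\sigma^2\delta}\,z\big).$$

Let $\pi_S$ be the probability measure proportional to $\varphi\gamma$, so that $\pi_S\le\varphi\gamma/\varepsilon$.

We have $|F|\le R^2$. By Lemma 1(c), $F$ is Lipschitz with constant

$$L'=L+\sqrt{2b/(a-\delta)}=L+O(R^{0.48}).$$

Put $h'=L'^2/2=h+o(R)$ and $G=F*\gamma_\delta\in\mathcal G_{L'}$. Since $e^F*\gamma_\delta=T_\sigma\varphi$, Lemma 1(a) gives $e^{-\delta h'}T_\sigma\varphi\le e^G\le T_\sigma\varphi$. Thus $\nu^G\le e^{\delta h'}T_\sigma\pi_S$.

Let $\kappa(x,\cdot)$ be $\mathcal N(\sigma x,aI)$ tilted by $\varphi$. By Bayes' rule, $(T_\sigma\pi_S)\kappa=\pi_S$. Therefore

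$$\nu^G\kappa\le e^{\delta h'}\varphi\gamma/\varepsilon.\tag{16}$$

By Lemma 3, choose a net member $Q$ within $1/4$ of $\nu^G$. Set

$$\mu_S=T_\sigma Q,\qquad\theta=e^{-2b-2ah}/16,\qquad Z=\{d\mu_S/d\pi<\theta\}.$$

The measure $\mu_S$ is $L'$-regular, and $\mu_S(Z)\le\theta$. By Lemma 1(a), the density of $\kappa(x,\cdot)$ relative to $\mathcal N(\sigma x,aI)$ has $L^2$ norm at most $e^{b+ah}$. The Cauchy-Schwarz inequality gives

$$(\nu^G\kappa)(Z)\le\tfrac14+(Q\kappa)(Z)\le\tfrac14+e^{b+ah}\mu_S(Z)^{1/2}\le\tfrac12.$$

By (16), $(\nu^G\kappa)(S^c)\le e^{\delta h'-b}/\varepsilon\le1/4$ for large $R$. Hence $(\nu^G\kappa)(S\setminus Z)\ge1/4$. Using (16) again,

$$\pi(S\setminus Z)\ge\varepsilon e^{-\delta h'}/4,\qquad\text{while}\quad\pi\le\mu_S/\theta\ \text{ on }S\setminus Z.\tag{17}$$

Start with $S=\mathbb R^N$, and replace $S$ by $S\cap Z$ until $\pi(S)\le\varepsilon$. By (17), this takes at most $k=\lceil4e^{\delta h'}/\varepsilon\rceil=e^{O(R^{0.6})}$ rounds.

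The average $\mu$ of the measures $\mu_S$ satisfies $\pi\le(k/\theta)\mu$ outside the final $S$, and $k/\theta=e^{O(R^{0.64})}$. It is specified by at most $k$ net members, so the list of all such averages has log-cardinality at most $e^{h+o(R)}$. ∎

### 5.6 Completing the description

We now prove Theorem 2, assuming without loss of generality that $\varepsilon<1$. Choose $\rho'\in(\rho,1)$ close enough to $\rho$ that $r=\rho/\rho'$ satisfies $r^2\ge1/2$ and

$$\frac{\rho'^2}{1-\rho'^2}<\frac{\rho^2}{1-\rho^2}+\frac\varepsilon2.$$

Let $\varphi$ be the probability density proportional to $1+d\nu/d\gamma$. Its largest and smallest values differ by a factor of at most $e^{R+1}$, and $\nu+\gamma\le2\varphi\gamma$.

Put $\pi=T_{\rho'}(\varphi\gamma)$. Its log-density is bounded by $2R$ in absolute value. By Lemma 1(c) with constant $V$, it is $L$-regular with

$$h=\frac{L^2}2=\frac{\rho'^2}{1-\rho'^2}(R+1).$$

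Lemma 4 supplies a listed measure $\mu$ that dominates $\pi$ within a factor $e^{O(R^{0.64})}$, outside a set of $\pi$-measure at most $\varepsilon/4$.

Apply Lemma 2 to this $\mu$ with $\tau=\exp(-R^{0.65})$. Condition (12) holds because $r$ is fixed and $0.65+\frac13<1$. We obtain a net member $\hat u$, which we clip to $[0,1]$, with $\|T_ru-\hat u\|_{L^2(\mu)}\le\tau$.

For $g=T_{\rho'}\hat u$ and large $R$,

$$\int|T_\rho u-g|\,d(\nu+\gamma)\le2\int|T_ru-\hat u|\,d\pi\le\frac\varepsilon2+2\tau e^{O(R^{0.64})}\le\varepsilon.$$

Let $\mathcal U$ contain the functions $g$ arising from all listed $\mu$ and all members of their nets. Then $\log|\mathcal U|\le e^{h+o(R)}$, which implies (9). This completes the proofs of Theorems 2 and 1. ∎

## 6 Unpredictable and linear teachers

### 6.1 Random labels

**Corollary 1.** *Assume (3). Let the labels be fair bits independent of the inputs, with zero-one loss. For fixed $q_0\ge0$, the smallest memory error among learners with $q\le q_0$ tends to $\max\{\frac12-q_0,0\}$.*

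*Proof.* Every $f$ has $\Psi_1(f)\ge1/2$, so Theorem 1(a) gives the lower bound. For the upper bound, use a constant student in Eqs. (7)-(8), and index as many of its mistakes as the budget allows. ∎

### 6.2 The linear teacher

The teacher of [16] produces $y=\sigma_w\langle\bar w,x\rangle+\sigma_\epsilon\epsilon$. In our normalization $|\bar w|=1$, the noise $\epsilon$ is standard normal, and $\sigma_w^2+\sigma_\epsilon^2=1$. Under squared loss, the best generalizer is $f^*(x)=\sigma_w\langle\bar w,x\rangle$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $q_0\in(0,1)$, and put

$$v=\sigma_\epsilon^2+(1-\rho)^2\sigma_w^2,\qquad z_0=\Phi^{-1}(1-q_0/2).$$

**Corollary 2.** *Assume (3). Among sequences of learners with $E_g\to\sigma_\epsilon^2$ and $\limsup q\le q_0$, the smallest limiting memory error is*

$$v\big(1-q_0-2z_0\phi(z_0)\big)+(1-q_0)(1-\rho^2)\sigma_w^2.\tag{18}$$

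*Proof.* The cue loss of $f^*$ is

$$c_{f^*}=(y-\rho f^*(x))^2+(1-\rho^2)\sigma_w^2,\qquad\text{where }y-\rho f^*(x)\sim\mathcal N(0,v).$$

Take $\lambda=vz_0^2+(1-\rho^2)\sigma_w^2$. Then $\Pr(c_{f^*}>\lambda)=q_0$, and $\Psi_\lambda(f^*)-\lambda q_0$ equals (18).

For the lower bound, cap the loss at a constant $C$. The capped loss is Lipschitz in both arguments. Rounding the labels to a sufficiently fine and wide finite grid therefore changes its expectations arbitrarily little. Apply Theorem 1(a) to the rounded problem, with the loss and the price both divided by $C$.

The condition $E_g\to\sigma_\epsilon^2$ says that $\mathbb E\|f_W-f^*\|_2^2\to0$. Hence $\mathbb E\Psi_\lambda(f_W)\to\Psi_\lambda(f^*)$ for the capped loss. Refine the grid, and then let $C\to\infty$.

For the upper bound, use the student $f^*$ and index the examples with $c_{f^*}>\lambda$, storing rounded labels. Index failures have vanishing probability, and the losses are uniformly integrable, so failures contribute $o(1)$. Refining the grid slowly gives (18). ∎

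## 7 Comparison to past results

For exact queries, Guo and Li [9] determine the storage-error frontier of membership testing, which is a constant number of bits per key. For perturbed queries, the filter lower bounds of Goswami et al. [8] and Biton et al. [3] forbid false negatives. Our learner need only beat chance, on average over random inputs and random cues.

The closest information-theoretic results concern pattern identification from compressed records [18, 19]. There each pattern is compressed separately, and the decoder must report which pattern was cued. That requirement supplies $\log P$ nats at the outset. Here the encoding is joint and the answer may be a single bit. We know of no published lower bound above order $P$ in this setting, and Corollary 1 gives the order $P\log P$ with its exact constant. The ratio $(1-\rho^2)/\rho^2$ also arises in communication-assisted agreement on random bits [10].

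The law of robustness [4] bounds the size of a model that fits noise with a small Lipschitz constant, whereas Theorem 1 assumes no regularity of the response. The rules-and-facts model [7] studies simultaneous memorization and generalization in neural networks. Equation (6) instead optimizes over all learners at a given storage.

Several ingredients are borrowed.

- The index in Section 4 is a spherical filter [2], in the spirit of sparse distributed memory [11].
- The sampling step in Lemma 3 is Wyner's soft covering [20].
- Decomposing a measure by conditioning on a Gaussian increment comes from stochastic localization [6].
- Lemma 2 adapts the use of hypercontractivity and heat kernel bounds to count eigenvalues [1, 5].

The new element is the recursion on smoothed potentials in Lemmas 3 and 4. It describes an unknown distribution with the same exponent that Lemma 2 needs for a known one.

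## 8 Predictions and limits

Under the assumptions of Theorem 1, three consequences follow.

1. **Weak traces do not help.** Equation (11) charges only for strongly stored examples. Traces that fall short of $(\rho^{-2}-1)\log P$ nats by a fixed fraction give no asymptotic advantage over the same response function tested on examples it has never seen.
2. **Predictability decides what is indexed.** One optimal policy indexes an example exactly when the student's cue loss exceeds the price of storage. This supports, example by example, the proposal of [16] that unpredictable content stays with the notebook.
3. **Tolerance to weak cues has a definite price.** At $\rho=1/2$, for instance, each retained exception costs $3\log_2P$ bits.

The theorem shows that no architecture beats a student with an index. It does not show that every optimal learner is built that way. It is also a leading-order result, and it does not count the cost of learning the teacher.

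The proof requires Gaussian inputs and Gaussian cue noise. As Section 2 explains, the conclusion fails in the proportional regime of [16]. We have not determined where, between that regime and $\log P=(\log N)^3$, indexing first becomes optimal.
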